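# Two-mode Networks: A Short Proof of Consistency and Asymptotic Normality under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yan, Jiang and Leng (2022) proved that the parameters of the bipartite β-model can be estimated from a degree sequence released with non-negative Laplace noise, and that the resulting moment estimator is uniformly consistent and asymptotically normal. We give a short proof of this result under weaker conditions. The proof rests on one deterministic lemma: an approximate solution of the moment equations lies close to an exact solution. The lemma is proved by minimizing over a cube and counting the pairs of nodes across a single cut. Applied at the true parameter, it gives existence and consistency. Applied at an explicit linear statistic, it gives asymptotic normality. The Fisher information is never inverted, exactly or approximately, and no iteration is used. We also give a short proof that the denoising algorithm of the same paper is optimal, and we correct a corollary about the denoised estimator.

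**Keywords:** Asymptotic normality, Bipartite β-model, Consistency, Differential privacy, Maximum principle

## 1. Introduction

A two-mode network records which of $n$ actors take part in which of $m$ events. The bipartite β-model assigns a parameter to every node and has the degrees as its sufficient statistic. When the links are confidential, the degrees can be perturbed before release, in the spirit of Dwork et al. (2006) and Karwa and Slavković (2016). One must then estimate $m+n-1$ parameters from about as many noisy numbers.

The main result of Wang et al. (2022), stated in their Theorems 2 and 3, is that a bias-corrected moment estimator exists, is consistent in the $\ell_\infty$-norm and is asymptotically normal. Their proof uses eleven lemmas. These include a Kantorovich-type theorem for Newton's method, a Lipschitz estimate for the Jacobian, and an entrywise approximation of the inverse Fisher information adapted from Yan et al. (2016).

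Several techniques are known for the closely related Rasch and Bradley–Terry models. Haberman (1977) developed the asymptotic theory of the Rasch model, and Chen et al. (2023) extended it to incomplete data. Simons and Yao (1999) obtained normality in the Bradley–Terry model from an approximate inverse. Their consistency argument, developed further by Han et al. (2020), studies level sets of the estimation error. Yang and Ma (2026) use a sequence of such level sets to treat arbitrary comparison graphs. Gao et al. (2023) derive uniform expansions by leave-out arguments, as do Xia and Gu (2026) for a private estimator with bounded parameters.

The closest work to ours is Han et al. (2026), who treat the non-private Bradley–Terry model with bounded parameters. They take one preconditioned gradient step from the truth and localize the estimator near that point with a surrogate likelihood. They then control the remainder by estimates for the pseudoinverse of the graph Laplacian. The use of level sets, and the comparison of the estimator with a one-step approximation, are therefore ideas already present in this literature.

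This paper makes three contributions. First, we reduce the analytic part of the problem to Lemma 1. We apply a level-set argument to a minimizer over a cube, which always exists, so that existence and the error bound are proved together. One cut suffices, and the lemma involves no probability.

Second, the lemma can be centered at any approximate solution. To prove normality it is then enough to substitute a guess into the equations, namely each centered degree divided by its sampling variance. This removes the matrix approximations, pseudoinverse estimates and leave-out estimators used in the proofs above. The only outside results needed are Bernstein's inequality and Lyapunov's central limit theorem. The conditions also improve: the factors $e^{12\|\theta^*\|_\infty}$ and $e^{18\|\theta^*\|_\infty}$ of Wang et al. (2022) become $e^{2\|\theta^*\|_\infty}$ and $e^{6\|\theta^*\|_\infty}$.

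Third, and separately from the main result, we prove their Theorem 4 on denoising by an exchange argument. Their Proposition 2 and Corollary 1(i) can fail for the output of their algorithm. We give an example and recover the corollary by specifying how ties are broken.

Section 2 sets up the model, and Section 3 states the main result. Section 4 treats denoising, and Section 5 discusses the scope of the method. The proofs are in the Appendix, where Sections A.1 and A.2 contain the whole proof of the main result. Our theorems carry the same numbers as their counterparts in Wang et al. (2022).

## 2. A two-mode network model

Label the events $1,\dots,m$ and the actors $m+1,\dots,m+n$, and call these two sets the *sides*. Write $a\sim b$ when $a$ and $b$ are on opposite sides. Put $s_a=1$ for an event and $s_a=-1$ for an actor. The last actor $o=m+n$ is the reference node.

As in Wang et al. (2022), we assume throughout that $m\le n$ and $n/m=O(1)$. Limits are taken as $n\to\infty$, and all parameters may depend on $n$. The letter $C$ denotes constants that depend only on the bound for $n/m$.

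The edge indicators $x_{ab}=x_{ba}$, one for each pair $a\sim b$, are independent with

$$
\mathbb P(x_{ab}=1)=\mu(\theta_a^*+\theta_b^*),\qquad \mu(t)=\frac{e^t}{1+e^t}. \tag{1}
$$

Every parameter vector is normalized by $\theta_o=0$. Let $g_a=\sum_{b\sim a}x_{ab}$ be the degree of $a$, and define

$$
v_{ab}=\mu'(\theta_a^*+\theta_b^*),\qquad v_a=\sum_{b\sim a}v_{ab}=\operatorname{Var}(g_a),\qquad \kappa=e^{2\|\theta^*\|_\infty}.
$$

We have $e^{-|t|}/4\le\mu'(t)\le1/4$ and $|\mu''(t)|\le1/4$. In particular,

$$
v_{ab}\le\frac14,\qquad \frac{m}{4\kappa}\le v_a\le\frac n4. \tag{2}
$$

The maximum likelihood estimator $\bar\theta$ solves

$$
g_a=\sum_{b\sim a}\mu(\theta_a+\theta_b),\qquad a\ne o. \tag{3}
$$

Its limiting covariance is described by the matrix $S$ with entries

$$
S_{ab}=\frac{1\{a=b\}}{v_a}+\frac{s_as_b}{v_o},\qquad a,b\ne o. \tag{4}
$$

We call an estimator $\theta$ *asymptotically normal with covariance* $\Gamma$ if

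$$
\Gamma_K^{-1/2}(\theta-\theta^*)_K\xrightarrow{d}N(0,I_k)
$$

for every fixed $k$ and every sequence of $k$-element sets $K\subset\{1,\dots,m+n-1\}$. Here $\Gamma_K$ is the principal submatrix indexed by $K$. The following theorem is the noiseless case of Theorems 2 and 3.

**Theorem 1.** *(i) If $\kappa=o((n/\log n)^{1/2})$, then with probability tending to one $\bar\theta$ exists, is unique and satisfies $\|\bar\theta-\theta^*\|_\infty\le C\kappa(\log n/n)^{1/2}$.*

*(ii) If $\kappa^3=o(n^{1/2}/\log n)$, then $\bar\theta$ is asymptotically normal with covariance $S$.*

## 3. Differentially private estimation

### 3.1 A moment based estimator

We take the release mechanism of Wang et al. (2022) as given. For a privacy parameter $\epsilon_n>0$, put $\lambda_n=e^{-\epsilon_n/2}$. The released degrees are $\tilde g_a=g_a+z_a$, where the $z_a$ are independent of each other and of the graph, and

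$$
\mathbb P(z_a=t)=(1-\lambda_n)\lambda_n^t,\qquad t=0,1,2,\dots
$$

The estimator $\tilde\theta$ solves

$$
\tilde g_a-\frac{\lambda_n}{1-\lambda_n}=\sum_{b\sim a}\mu(\theta_a+\theta_b),\qquad a\ne o, \tag{5}
$$

where the subtracted term is $\mathbb Ez_a$. We allow $\epsilon_n=\infty$, in which case there is no noise and $\tilde\theta=\bar\theta$.

### 3.2 Asymptotic properties

Put

$$
\tau=1+\epsilon_n^{-1},\qquad \eta=\tau\kappa\sqrt{\frac{\log n}{n}}.
$$

**Theorem 2.** *Suppose that $\eta\to0$. For large $n$, with probability at least $1-4/n^2$, the estimator $\tilde\theta$ exists and*

$$
\|\tilde\theta-\theta^*\|_\infty\le C\eta .
$$

*The system (5) never has more than one solution.*

Theorem 2 of Wang et al. (2022) assumes $\epsilon_n\ge4(\log n/n)^{1/2}$ and $\tau\kappa^4+\kappa^6=o((n/\log n)^{1/2})$. It gives the rate $(\tau\kappa+\kappa^3)(\log n/n)^{1/2}$ with probability at least $1-6/n-2/(m+n-1)^2$. Since $\kappa\ge1$, it follows from the theorem above.

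For the limiting distribution, define

$$
\sigma_n^2=\frac{(m+n-1)\lambda_n}{(1-\lambda_n)^2},\qquad \Sigma_{ab}=S_{ab}+s_as_b\frac{\sigma_n^2}{v_o^2}\quad(a,b\ne o).
$$

**Theorem 3.** *Suppose that $\tau^2\kappa^3=o(n^{1/2}/\log n)$. For large $n$, with probability at least $1-4/n^2$,*

$$
\|\tilde\theta-\theta^*-S(\tilde g-\mathbb E\tilde g)\|_\infty\le C\kappa\eta^2=o(n^{-1/2}), \tag{6}
$$

*where the vectors are indexed by $a\ne o$. Moreover:*

*(i) if $\kappa\epsilon_n^{-2}\to0$, then $\tilde\theta$ is asymptotically normal with covariance $S$;*

*(ii) with no further condition, $\tilde\theta$ is asymptotically normal with covariance $\Sigma$.*

Theorem 3 of Wang et al. (2022) assumes $\epsilon_n^{-2}\kappa^5+\epsilon_n^{-1}\kappa^4+\kappa^9=o(n^{1/2}/\log n)$. This implies our hypothesis, because $\tau^2\le2+2\epsilon_n^{-2}$. Their part (i) also assumes $\epsilon_n^{-1}\kappa(\log n)^{1/2}\to0$, which implies $\kappa\epsilon_n^{-2}\to0$. Their part (ii) also assumes that $\sigma_n^2/v_o$ converges, which we do not need.

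Their displayed covariance (13) has a misprint: it omits the factor $1\{a=b\}$ from the term $1/v_a$. The linear representation in their proof has the covariance $\Sigma$ given here.

## 4. The denoised degree and estimator

Let $B_{m,n}$ be the set of degree sequences of bipartite graphs on the given sides. A denoised sequence is a solution of

$$
\min_{g'\in B_{m,n}}\|\tilde g-g'\|_1. \tag{7}
$$

Algorithm 1 of Wang et al. (2022) gives each actor $j$ the capacity $\tilde g_j$ and visits the events in decreasing order of $\tilde g_i$. Suppose that $t$ actors have positive capacity when event $i$ is visited. The algorithm joins $i$ to the $\min(\tilde g_i,t)$ actors of largest capacity and lowers each of their capacities by one.

**Theorem 4.** *For any non-negative integer vector $\tilde g$, this algorithm returns a graph whose degree sequence solves (7).*

Problem (7) usually has many solutions, and the algorithm may choose one that puts almost the whole correction on a single event. Section A.4 shows that this can contradict Proposition 2 and Corollary 1(i) of Wang et al. (2022).

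We therefore let $\hat g$ minimize $\|\hat g-\tilde g\|_\infty$ among the solutions of (7). Let $\hat\theta$ solve (3) with $\hat g$ in place of $g$. With this choice, both conclusions of their corollary hold under weaker conditions.

**Corollary 1.** *(i) Suppose that $\gamma=\kappa\{(\log n/n)^{1/2}+\log n/(n\epsilon_n)\}\to0$. For large $n$, with probability at least $1-6/n^2$, the estimator $\hat\theta$ exists, is unique and satisfies $\|\hat\theta-\theta^*\|_\infty\le C\gamma$.*

*(ii) If $\kappa^3+\kappa\epsilon_n^{-1}=o(n^{1/2}/\log n)$, then $\hat\theta$ is asymptotically normal with covariance $S$.*

## 5. Discussion

The proof of Theorem 2 uses $n/m=O(1)$ only to simplify the final bound. For arbitrary $m\le n$, it gives existence and an error of order $\eta n/m$ whenever this quantity tends to zero. For bounded $\tau$ and $\kappa$, this covers the case $m=[n^{3/4}]$, which Wang et al. (2022) examined by simulation.

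A single cut suffices in Lemma 1 because every event–actor pair is observed. The argument does not replace the results for sparse or irregular designs cited in Section 1. We also do not claim that the powers of $\kappa$ in our conditions are optimal.

## Appendix A.

### A.1 Proofs for Theorem 2

We first rewrite (5) so that the reference node plays no special role. For $a\sim b$ and $u\in\mathbb R^{m+n}$, define

$$
\phi_{ab}(t)=s_a\{\mu(\theta_a^*+\theta_b^*+s_at)-\mu(\theta_a^*+\theta_b^*)\},\qquad \Phi_a(u)=\sum_{b\sim a}\phi_{ab}(u_a-u_b).
$$

Each $\phi_{ab}$ is strictly increasing, and $\phi_{ba}(-t)=-\phi_{ab}(t)$. Hence $\sum_a\Phi_a(u)=0$. Put

$$
r_a=s_a(\tilde g_a-\mathbb E\tilde g_a)\quad(a\ne o),\qquad r_o=-\sum_{a\ne o}r_a .
$$

The substitution

$$
\theta_a=\theta_a^*+s_a(u_a-u_o) \tag{8}
$$

identifies parameter vectors with vectors $u$ modulo constants. It turns the $a$th equation of (5) into $\Phi_a(u)=r_a$. Both $\Phi(u)$ and $r$ have coordinate sum zero, so (5) is equivalent to $\Phi(u)=r$.

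**Lemma 1.** *Let $r\in\mathbb R^{m+n}$ be any vector with $\sum_ar_a=0$. The equation $\Phi(u)=r$ has at most one solution modulo constants. Suppose that $y\in\mathbb R^{m+n}$ and $\rho>0$ satisfy*

$$
\|y\|_\infty\le1,\qquad \|\Phi(y)-r\|_\infty\le\rho,\qquad \delta:=16e^3\kappa\rho/m\le1 .
$$

*Then there is a solution with $\|u-y\|_\infty\le3\delta$.*

**Proof.** Let $u$ and $u'$ be solutions, and let $u-u'$ attain its maximum at $a$. Every term of the sum $\Phi_a(u)-\Phi_a(u')=0$ is non-negative, so the maximum is also attained at every $b\sim a$. Repeating the argument at one such $b$ shows that $u-u'$ is constant.

For existence, consider

$$
Q(u)=\sum_{a\le m<b}\int_0^{u_a-u_b}\phi_{ab}(t)\,dt-r^\top u .
$$

Its gradient is $\Phi(u)-r$, and it is unchanged when a constant is added to all coordinates. Let $u=y+h$ minimize $Q$ over the cube $h\in[0,3\delta]^{m+n}$. If $\max h-\min h<3\delta$, adding a constant moves the minimizer into the interior of the cube. The gradient vanishes there, and we are done. It remains to rule out the case $\min h=0$, $\max h=3\delta$.

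For $a\sim b$, put $f_{ab}=\phi_{ab}(u_a-u_b)-\phi_{ab}(y_a-y_b)$, so that $f_{ba}=-f_{ab}$. The function $\phi_{ab}$ is increasing, with derivative at least $1/(4e^3\kappa)$ on $[-3,3]$. Therefore

$$
f_{ab}\ge0\ \text{ if }h_a\ge h_b,\qquad f_{ab}\ge4\rho/m\ \text{ if }h_a\ge h_b+\delta. \tag{9}
$$

Minimality gives $\Phi_a(u)\le r_a$ when $h_a>0$, and $\Phi_a(u)\ge r_a$ when $h_a=0$. Since $\sum_{b\sim a}f_{ab}=\Phi_a(u)-\Phi_a(y)$, we get

$$
\sum_{b\sim a}f_{ab}\le\rho\ \text{ if }h_a>0,\qquad \sum_{b\sim a}f_{ba}\le\rho\ \text{ if }h_a=0. \tag{10}
$$

Let $H=\{a:h_a>2\delta\}$ and $L=\{a:h_a<\delta\}$. Apply (9) and (10) at a node with $h_a=3\delta$. They show that at most $m/4$ nodes of the opposite side lie outside $H$. Thus $H$ contains at least three quarters of one side. In the same way, a node with $h_a=0$ shows that $L$ contains at least three quarters of one side. These sides differ because $H$ and $L$ are disjoint. So there are at least $9mn/16$ pairs $a\sim b$ with $a\in H$ and $b\in L$.

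Now sum (10) over $a\in H$. The terms with $b\in H$ cancel, and (9) gives

$$
2n\rho\ \ge\ |H|\rho\ \ge\sum_{a\in H,\ b\notin H,\ a\sim b}f_{ab}\ \ge\ \frac{9mn}{16}\cdot\frac{4\rho}{m}\ =\ \frac94n\rho ,
$$

a contradiction. ∎

We turn to the random vector $r$. Call the independent centered variables $x_{ab}-\mathbb Ex_{ab}$ and $z_a-\mathbb Ez_a$ the *basic variables*. The noise $z_a$ has the law of $\lfloor2E/\epsilon_n\rfloor$, where $E$ is standard exponential and $(\mathbb EE^p)^{1/p}\le p$ for $p\ge1$. Every basic variable $\xi$ therefore satisfies

$$
(\mathbb E|\xi|^p)^{1/p}\le4\tau p,\qquad p\ge1. \tag{11}
$$

Since $\sum_as_ag_a=0$, we have

$$
r_o=-(g_o-\mathbb Eg_o)-\sum_{a\ne o}s_a(z_a-\mathbb Ez_a). \tag{12}
$$

Thus each $r_a$, including $r_o$, is a signed sum of at most $3n$ distinct basic variables. The second bound in the next lemma is needed only for Theorem 3.

**Lemma 2.** *Let $T_a=\sum_{b\sim a}v_{ab}r_b/v_b$. With probability at least $1-4/n^2$,*

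$$
\|r\|_\infty\le C\tau\sqrt{n\log n},\qquad \|T\|_\infty\le C\tau\kappa\sqrt{\log n}.
$$

**Proof.** We use Bernstein's inequality (Vershynin, 2012, Proposition 5.16). If $\xi_1,\dots,\xi_N$ are independent and centered, and $(\mathbb E|\xi_l|^p)^{1/p}\le Bp$ for all $p\ge1$, then for an absolute constant $c>0$ and all $t\ge0$,

$$
\mathbb P\Big(\Big|\sum_l\xi_l\Big|\ge t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{NB^2},\frac tB\Big)\Big\}.
$$

For $N\ge n\ge2$, a sum of at most $N$ such terms thus exceeds $CB\sqrt{N\log n}$ in absolute value with probability at most $n^{-3}$.

For $r_a$, take $N=3n$ and $B=4\tau$. For $T_a$, note that each basic variable occurs in at most two coordinates of $r$, and that $v_{ab}/v_b\le\kappa/m$ by (2). So $T_a$ is a combination of at most $3n^2$ basic variables, with coefficients of size at most $2\kappa/m$. Take $N=3n^2$ and $B=8\tau\kappa/m$. A union bound over these $2(m+n)\le4n$ sums finishes the proof. ∎

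**Proof of Theorem 2.** On the event of Lemma 2, apply Lemma 1 with $y=0$ and $\rho=C\tau\sqrt{n\log n}$. Here $\Phi(0)=0$ and $\delta=O(\eta)\to0$. We obtain a solution with $\|u\|_\infty=O(\eta)$, and (8) gives the bound on $\tilde\theta$. Uniqueness is part of Lemma 1. ∎

### A.2 Proofs for Theorem 3

**Proof of the expansion (6).** The hypothesis says that $\kappa\eta^2=o(n^{-1/2})$, so $\eta\to0$. Work on the event of Lemma 2 and put $y_a=r_a/v_a$ for every node $a$. By (2), $\|y\|_\infty=O(\eta)$. Since $\phi_{ab}(0)=0$, $\phi_{ab}'(0)=v_{ab}$ and $|\phi_{ab}''|\le1/4$, Taylor's formula gives, uniformly in $a$,

$$
\Phi_a(y)=\sum_{b\sim a}v_{ab}(y_a-y_b)+O(n\eta^2)=r_a-T_a+O(n\eta^2).
$$

Also $\|T\|_\infty\le C\sqrt n\,\eta\le Cn\eta^2$, because $\sqrt n\,\eta\ge1$. Lemma 1 therefore applies with $\rho=Cn\eta^2$, and gives a solution with $\|u-y\|_\infty=O(\kappa\eta^2)$. By (8),

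$$
\tilde\theta_a-\theta_a^*=s_a\Big(\frac{r_a}{v_a}-\frac{r_o}{v_o}\Big)+O(\kappa\eta^2) \tag{13}
$$

uniformly in $a\ne o$. By (4) and the definition of $r$, the leading term is $[S(\tilde g-\mathbb E\tilde g)]_a$. ∎

**Proof of (i) and (ii).** Let $K$ be a set of $k$ nodes other than $o$. Put $w_a=v_a$ for $a\in K$ and $w_o=v_o+\sigma_n^2$. By (12), $w_o=\operatorname{Var}(r_o)$. We claim that

$$
\zeta:=(r_a/\sqrt{w_a})_{a\in K\cup\{o\}}\xrightarrow{d}N(0,I_{k+1}).
$$

From these $k+1$ sums $r_a$, delete the noise terms indexed by $K$ and the edge terms with both ends in $K\cup\{o\}$. The remaining sums share no basic variable, so they are independent. Only boundedly many terms were deleted. By (11), each deleted part has variance $O(\tau^2)$, and each remaining sum has variance $w_a+O(\tau^2)$.

Now $w_a\ge m/(4\kappa)$ and $\tau^2\kappa=o(n^{1/2})$. Hence $\tau^2=o(w_a)$, and the deleted parts are negligible. For each remaining sum, the total of the fourth moments divided by the squared variance is

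$$
O(n\tau^4/w_a^2)=O(\tau^4\kappa^2/n)\to0 .
$$

This is Lyapunov's condition, and the claim follows.

By (13), $(\tilde\theta-\theta^*)_K=A\zeta+o_p(n^{-1/2})$, where the deterministic matrix $A$ is given by

$$
(A\zeta)_a=s_a\Big(\frac{\zeta_a}{\sqrt{v_a}}-\frac{\sqrt{w_o}}{v_o}\,\zeta_o\Big),\qquad\text{so that}\quad AA^\top=\Sigma_K .
$$

Take $\Gamma=S$ in case (i) and $\Gamma=\Sigma$ in case (ii), and put $M=\Gamma_K^{-1/2}A$. By (2), $\Gamma_K\succeq(4/n)I_k$. Thus

$$
\Gamma_K^{-1/2}(\tilde\theta-\theta^*)_K=M\zeta+o_p(1).
$$

In case (ii), $MM^\top=I_k$. In case (i), $\mathbb Ez_a^2\le8\epsilon_n^{-2}$ gives $\sigma_n^2/v_o=O(\kappa\epsilon_n^{-2})\to0$. Together with $S_K\preceq\Sigma_K\preceq(1+\sigma_n^2/v_o)S_K$, this shows that $MM^\top\to I_k$. In both cases $M$ is bounded and each of its subsequential limits has orthonormal rows. Hence $M\zeta\xrightarrow{d}N(0,I_k)$. ∎

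Theorem 1 follows by taking $\epsilon_n=\infty$.

### A.3 Proofs for Theorem 4

We use the classical exchange argument of Havel (1955) and Hakimi (1962).

**Proof of Theorem 4.** Call a node $a$ *overfull* if its degree exceeds $\tilde g_a$, and call a graph *feasible* if it has no overfull node. Deleting an edge at an overfull node does not increase the objective in (7), so some optimal graph is feasible. For a feasible graph with $q$ edges, the objective equals $\sum_a\tilde g_a-2q$. It is therefore enough to show that the algorithm returns a *maximum* feasible graph, meaning one with the most edges.

Let $i$ be the first event visited, and let $J$ be the set of actors chosen for it. Choose a maximum feasible graph in which the neighborhood $N(i)$ contains as many elements of $J$ as possible. Feasibility gives $|N(i)|\le|J|$. Suppose that $j\in J\setminus N(i)$.

If $|N(i)|<|J|$, add the edge $ij$. If this makes $j$ overfull, delete another edge at $j$. Such an edge exists because $\tilde g_j\ge1$.

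If $|N(i)|=|J|$, choose $k\in N(i)\setminus J$ and replace $ik$ by $ij$. If this makes $j$ overfull, then $j$ has $\tilde g_j$ neighbors other than $i$, while $k$ has at most $\tilde g_k-1<\tilde g_j$ neighbors. So some event $l\ne i$ is joined to $j$ but not to $k$. Replace $lj$ by $lk$.

In each case we obtain a feasible graph with at least as many edges and a larger $N(i)\cap J$, a contradiction. Hence $N(i)=J$. Remove $i$, lower the capacities on $J$ by one, and use induction on the number of events. ∎

### A.4 Proofs for Corollary 1

Feasible graphs are the integer flows in the following network. A source is joined to each event $i$ with capacity $\tilde g_i$. Each event is joined to each actor with capacity one. Each actor $j$ is joined to a sink with capacity $\tilde g_j$.

We use the theorem of Ford and Fulkerson (1962): with integer capacities, repeated augmentation along simple source–sink paths turns any integer flow into an integer flow whose value is maximum among all real flows.

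**Proof of Corollary 1.** The true graph is feasible, and an augmentation never lowers the flow on an arc at the source or the sink. So (7) has a solution $g'$ with $g\le g'\le\tilde g$. By the choice of $\hat g$, we have $\|\hat g-\tilde g\|_\infty\le\max_az_a$. Since $\mathbb P(z_a>t)\le e^{-\epsilon_nt/2}$, with probability at least $1-2/n^2$,

$$
\|\hat g-g\|_\infty\le2\max_az_a\le12\epsilon_n^{-1}\log n. \tag{14}
$$

The equations for $\hat\theta$ are $\Phi(u)=\hat r$, where $\hat r_a=s_a(\hat g_a-\mathbb Eg_a)$ for all $a$. These coordinates sum to zero because $\hat g\in B_{m,n}$. By (14), $\hat r$ differs from the noiseless vector $r$ by at most $12\epsilon_n^{-1}\log n$ in each coordinate.

Apply Lemma 1 to $\hat r$ at the two points $y$ used in the noiseless case of Sections A.1 and A.2, with $\rho$ increased by $12\epsilon_n^{-1}\log n$. Each error bound increases by $O(\kappa\log n/(n\epsilon_n))$. The first application proves (i). Under the hypothesis of (ii), the second shows that $\hat\theta$ has the same linear term as $\bar\theta$, with remainder $o_p(n^{-1/2})$. This proves (ii). ∎

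**The rule for breaking ties cannot be dropped.** Take $m=n$, $\theta^*=0$ and $\epsilon_n=n^{-1/4}$. These satisfy the hypotheses of Corollary 1 of Wang et al. (2022). By the noiseless case of Lemma 2 and the bound on $\max_az_a$ in (14), with probability tending to one all $g_a$ and $\tilde g_a$ equal $n/2+O(\sqrt{n\log n})$.

Let $D=\sum_as_a\tilde g_a=\sum_as_az_a$. Lyapunov's theorem gives $D/n^{3/4}\xrightarrow{d}N(0,8)$. So with probability bounded away from zero we also have $n^{3/4}\le D\le n/4$. Assume that both events occur.

Let $W$ be the total capacity of the actors, and let $l$ be the last event visited. The other events have total capacity $W+D-\tilde g_l\le W$. Sending $\tilde g_i\tilde g_j/W=1/2+o(1)$ from each event $i\ne l$ to each actor $j$ is then a real flow that fills all these events. By integrality and the proof of Theorem 4, the first $n-1$ steps of the algorithm also fill them. The algorithm thus gives $l$ a degree of at most

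$$
\tilde g_l-D\le n/2-n^{3/4}/2 .
$$

Proposition 2 of Wang et al. (2022) would bound the error in this degree by $O_p(n^{1/4}\log n)$, so it fails here. Moreover, $|\sum_{b\sim l}\mu(\theta_l+\theta_b)-n/2|\le n\|\theta\|_\infty/2$. Any parameter fitted to the algorithm's output therefore has $\|\theta\|_\infty\ge n^{-1/4}$, whereas their Corollary 1(i) asserts the rate $(\log n/n)^{1/2}$.
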